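\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Kc}{\mathcal{K}_n(\delta)}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Sgn}{Sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{Lower Bounds for Computing Kernel Sign Gradient Flow\\ with Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel sign gradient descent, KSGD, with early stopping has been proposed as a fast substitute for $\ell_\infty$ regularized kernel regression. The two are linked by the small-step limit of KSGD, kernel sign gradient flow, which equals the regularized solution when the kernel matrix is diagonal.
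We ask how accurately this flow can be computed from $q$ products between the kernel matrix and a vector. We take the worst case over all responses and all kernel matrices with unit diagonal within spectral distance $\delta\in(0,1/2]$ of the identity. On this class, $q$ products give the regularized solution with normalized error at most $\delta^q$.

For the flow, however small the fixed $\delta$ is, only polynomial rates are possible once the number of observations exceeds a sufficiently large multiple of $q$. We prove that KSGD with a constant step size has worst-case error $q^{-1/2+o(1)}$, and that averaging its iterates does not improve the exponent. The best deterministic algorithm has an error of order exactly $1/q$, which is attained by a primal-dual iteration with one product per step. For randomized algorithms, we prove a lower bound of order $q^{-3/2}$.
\end{abstract}

\section{Introduction}
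Kernel sign gradient descent, KSGD, fits a kernel model by repeatedly moving each coefficient a fixed distance in the direction of its residual. \citet{allerbo} combined it with early stopping to obtain a robust regression method, which in experiments was one to two orders of magnitude faster than its competitors. The method is motivated by a result on kernel sign gradient flow, KSGF, the limit of KSGD for vanishing step size: for a diagonal kernel matrix, KSGF coincides with kernel regression under an $\ell_\infty$ constraint, K$\ell_\infty$R. The coincidence extends to diagonally dominant matrices \citep{burger}. Convergence of sign gradient flows to a minimizer is studied by \citet{leplat}.

For other kernel matrices, KSGF is an estimator in its own right. This raises two questions. How many steps does KSGD need in order to reproduce it, and how much better can another algorithm do? A KSGD step costs one product between the kernel matrix and a vector, which we call a kernel product, and we measure cost in such products.

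KSGD is the explicit Euler scheme for a monotone differential inclusion. With step size $\eta$, such schemes have error $O(\sqrt\eta)$; see e.g.\ \citet{donchev}. For subgradient descent on general convex functions, deviations of this order do occur, as \citet{bassily} showed using a maximum of many linear functions. On the other hand, the sensitivity theorem of \citet{sharifnassab} for piecewise constant subgradient fields gives the error $O(\eta)$ for each fixed data set, with a constant that depends on the data. For a diagonal kernel matrix, no coefficient is ever off by more than $\eta$. These results do not say which order holds uniformly over kernel matrices close to the identity.

The implicit Euler scheme has error $O(\eta)$ \citep{rulla,nochetto} and is a known remedy for the oscillations caused by the sign function \citep{acary}, but here each of its steps is a K$\ell_\infty$R problem. Lower bounds on the number of matrix-vector products are known for linear systems and eigenvalue problems \citep{nemirovsky,simchowitz,braverman}. Polynomial bounds of that kind rely on poor conditioning or on small spectral gaps. A well-conditioned linear system needs only logarithmically many products.

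We answer both questions, the second one for deterministic algorithms, for kernel matrices whose condition number may be arbitrarily close to one. Section \ref{sec:review} reviews the methods and defines the error. Section \ref{sec:ksgd} compares KSGD with its flow, and Section \ref{sec:opt} treats arbitrary algorithms.

Our contributions concern the worst-case error after $q$ kernel products, over all responses and all kernel matrices with unit diagonal within a fixed spectral distance $\delta\in(0,1/2]$ of the identity. The lower bounds require the number of observations to be at least a sufficiently large multiple of $q$.
\begin{itemize}
\item We show that KSGD with a constant step size has error $q^{-1/2+o(1)}$. The lower bound comes from a kernel matrix whose weak correlations amplify the oscillations of the algorithm in stages. It also holds for every average of the iterates.
\item We show that the optimal error for deterministic algorithms is of order $1/q$, and that a primal-dual iteration attains it.
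\item We show that randomized algorithms have error at least of order $q^{-3/2}$. Since K$\ell_\infty$R is computed with error at most $\delta^q$, the early stopping estimator needs exponentially more kernel products than the regularized estimator it stands in for.
\end{itemize}

The proofs are collected in Appendix \ref{sec:proofs}.

\section{Review of Kernel Sign Gradient Descent and Kernel Sign Gradient Flow}
\label{sec:review}
Let $K\in\R^{n\times n}$ be a positive definite kernel matrix, let $y\in\R^n$ be the response vector, and write $\|x\|_A^2=x^\top Ax$. The KSGD iterates with step size $\eta$ are
\begin{equation}
\label{eq:ksgd}
\alpha_{k+1}=\alpha_k+\eta\cdot\sgn(y-K\alpha_k),\qquad \alpha_0=0.
\end{equation}
Let $\Sgn(r)$ be the set of $s\in[-1,1]^n$ with $s_i=\sgn(r_i)$ whenever $r_i\neq0$. These are the maximizers of $s^\top r$ over the cube, so
\begin{equation}
\label{eq:mono}
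s\in\Sgn(r),\ \tilde s\in\Sgn(\tilde r)\implies (s-\tilde s)^\top(r-\tilde r)\geq0.
\end{equation}
KSGF is the Lipschitz curve that satisfies
\begin{equation}
\label{eq:ksgf}
\alpha'(\tau)\in\Sgn(y-K\alpha(\tau))\ \text{ for almost all }\tau\geq0,\qquad\alpha(0)=0.
\end{equation}
This is the gradient flow of the convex function $\|y-K\alpha\|_1$ in the inner product defined by $K$, so it exists and is unique \citep{brezis}. We will use one standard property of the gradient flow $x$ of a convex function $F$ on a Euclidean space. Since $F(x(\tau))$ is non-increasing and $\frac{d}{d\tau}\frac12\|x\|^2\leq F(0)-F(x)$,
\begin{equation}
\label{eq:rate}
F(x(t))-F(0)\leq\frac{\|x(0)\|^2}{2t}.
\end{equation}

For a stopping time $t>0$, we define the error of an approximation $\hat\alpha$ as
$$\err(\hat\alpha):=\frac{\|\hat\alpha-\alpha(t)\|_2}{t\sqrt n}.$$
Since $\|\alpha(t)\|_\infty\leq t$, the zero vector has error at most one. Multiplying $y$, $t$ and $\eta$ by a common positive factor rescales KSGD and KSGF by that factor, so the value of $t$ plays no role in worst-case statements.

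For $0<\delta\leq1/2$, we consider the class
$$\Kc:=\left\{K\in\R^{n\times n}:\ K=K^\top,\ K_{ii}=1\text{ for all }i,\ \|K-I\|_2\leq\delta\right\}.$$
On this class, the error in the predictions $K\hat\alpha$ equals the error in the coefficients up to a factor between $1-\delta$ and $1+\delta$.

In constrained form, K$\ell_\infty$R minimizes $\|y-K\alpha\|_{K^{-1}}^2$ subject to $\|\alpha\|_\infty\leq t$. Its solution is the fixed point of
$$\alpha\mapsto\clip_t\left(y-(K-I)\alpha\right),$$
where $\clip_t$ is the projection onto $[-t,t]^n$. For $K\in\Kc$, this map is a $\delta$-contraction. Started from zero, it therefore comes within $\delta^q\,t\sqrt n$ of the solution after $q$ kernel products. Table \ref{tab:rates} compares this with our results.

\begin{table}[t]
\caption{Worst-case normalized error after $q$ kernel products, over all $n$, $y$ and $K\in\Kc$. Here $\delta$ and $\rho>0$ are fixed, $q$ is large, and constant factors are omitted.}
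\centering
\begin{tabular}{|l|l|l|l|}
\hline
Estimator & Algorithm & Lower bound & Upper bound\\
\hline
KSGF & KSGD with constant step size & $q^{-1/2-\rho}$ & $q^{-1/2}$\\
KSGF & Best deterministic & $q^{-1}$ & $q^{-1}$\\
KSGF & Best randomized (probability $1/2$) & $q^{-3/2}$ & $q^{-1}$\\
\hline
K$\ell_\infty$R & Projected gradient descent & -- & $\delta^q$\\
\hline
\end{tabular}
\label{tab:rates}
\end{table}

\section{Comparisons between Kernel Sign Gradient Descent and Kernel Sign Gradient Flow}
\label{sec:ksgd}
For $K=I$, a KSGD coefficient follows the flow until it reaches its response, and then oscillates within $\eta$ of it. The error after $q$ steps of size $t/q$ is thus at most $1/q$. Proposition \ref{thm:ksgd} shows that this rate is lost in every spectral neighborhood of the identity. Part (a) is the usual Euler estimate, and the new result is part (b).

\begin{prop}~\\
\label{thm:ksgd}
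Let $0<\delta\leq1/2$ and $t>0$, and let $\alpha_0,\dots,\alpha_q$ be the KSGD iterates for $\eta=t/q$.
\begin{itemize}
\item[(a)] For all $n$, $K\in\Kc$ and $y\in\R^n$, we have $\err(\alpha_q)\leq\sqrt{6/q}$.
\item[(b)] For every $\rho>0$, there is a constant $C=C(\delta,\rho)$ with the following property. For all $q\geq C$ and $n\geq Cq$, there are $K\in\Kc$ and $y\in\R^n$ such that
$$\err(\hat\alpha)\geq q^{-1/2-\rho}$$
for $\hat\alpha=\alpha_q$, and more generally for every convex combination $\hat\alpha$ of $\alpha_0,\dots,\alpha_q$.
\end{itemize}
\end{prop}

The idea of the construction is as follows. Suppose that a coefficient must move at velocity $-1+\lambda$, with $\lambda$ small, to keep its residual at zero. KSGD achieves this through rare upward steps, so the deviation from the linear motion is a sawtooth of height $2\eta$. Weak correlations can add $G$ such sawtooth waves, of different frequencies, so that they interfere into short spikes that are roughly $\sqrt G$ times higher. These spikes are fed to another coefficient of the same kind. Its deviation can rise quickly but fall only slowly, so it turns the spikes into a new sawtooth, roughly $\sqrt G$ times higher and $G$ times slower than the first.

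When this is repeated, the height grows almost like the square root of the period. The flow has no oscillations to feed the first stage, and its deviation decays. Since $K$ is symmetric, every stage also acts back on the previous one, and much of the proof is spent on controlling this feedback.

\begin{remark}
The example needs only $n=O(q)$ observations. Hence, in any bound $\|\alpha_q-\alpha(t)\|_2/\sqrt n\leq C_n\eta$ that holds for all $K\in\Kc$, $y$ and $q$, the constant must satisfy $C_n\geq n^{1/2-o(1)}$.
\end{remark}

\begin{remark}
If we give up closeness to the identity, the example can be realized with the Gaussian kernel of bandwidth one, on $2n$ points in $\R^n$. For $K\in\Kc$, let $B_{ij}=\operatorname{arsinh}(3K_{ij}/4)$, so that $B_{ii}=\log2$. The spectral norm is submultiplicative for entrywise products, so the power series gives $\|B-(\log2)I\|_2\leq\arcsin(3/8)<\log2$. Thus $B$ is the Gram matrix of some $x_1,\dots,x_n\in\R^n$, and
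$$e^{-\|x_i-x_j\|_2^2/2}-e^{-\|x_i+x_j\|_2^2/2}=\sinh(B_{ij})=3K_{ij}/4.$$
With responses $\pm3y_i/4$ at the points $\pm x_i$, the coefficients of KSGD and KSGF are $(\alpha_k,-\alpha_k)$ and $(\alpha(\tau),-\alpha(\tau))$, and the error is unchanged.
\end{remark}

\section{Kernel Sign Gradient Flow with Few Kernel Products}
\label{sec:opt}
In this section, we first improve the exponent from $1/2$ to $1$, and then show that no deterministic algorithm improves it further.

\subsection{A Primal-Dual Iteration}
Let $\Lambda\geq\|K\|_2$. We replace the sign in Equation \ref{eq:ksgd} by a velocity $s_k\in[-1,1]^n$ that is carried over between steps:
\begin{equation}
\label{eq:pd}
s_{k+1}=\clip_1\left(s_k+\frac{y-K(\tilde\alpha_k+\eta s_k)}{\Lambda\eta}\right),\qquad
\tilde\alpha_{k+1}=\tilde\alpha_k+\eta s_{k+1},\qquad s_0=\tilde\alpha_0=0.
\end{equation}
Like KSGD, this uses one kernel product per step and moves no coefficient by more than $\eta$. It is the algorithm of \citet{chambolle}, applied to least absolute deviations in feature space. What we add is Proposition \ref{thm:pd}, which says that its iterates follow the flow to first order, uniformly in time.

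\begin{prop}~\\
\label{thm:pd}
If the eigenvalues of $K$ lie in $[\Lambda/\kappa,\Lambda]$, then for all $y$, $\eta>0$ and $k\geq0$,
$$\|\tilde\alpha_k-\alpha(k\eta)\|_2\leq\left(\kappa-\tfrac12\right)\sqrt{2\kappa n}\cdot\eta.$$
In particular, for $K\in\Kc$, $\Lambda=3/2$ and $\eta=t/q$, we have $\err(\tilde\alpha_q)\leq7/q$.
\end{prop}

\subsection{Lower Bounds for Arbitrary Algorithms}
An \emph{algorithm with $q$ kernel products} is given $n$, $\delta$, $y$ and $t$. It chooses $q$ vectors, one at a time and adaptively, and observes the exact product of $K$ with each. It then returns a vector $\hat\alpha$. It has no other access to $K$, but all other computations are free.

\begin{prop}~\\
\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for $0<\delta\leq1/2$, $t>0$, $q\geq1$ and $n\geq Cq/\delta^2$.
\begin{itemize}
\item[(a)] For every deterministic algorithm with $q$ kernel products, there are $K\in\Kc$ and $y\in\R^n$ for which $\err(\hat\alpha)\geq c\,\delta^2/q$.
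\item[(b)] For every randomized algorithm with $q$ kernel products, there are $K\in\Kc$ and $y\in\R^n$ for which $\err(\hat\alpha)\geq c\,\delta^2/q^{3/2}$ with probability at least $1/2$.
\end{itemize}
\end{prop}

The difference from K$\ell_\infty$R is that the flow has memory. If a residual changes sign once, the final value of its coefficient records when this happened, and that depends on the other coefficients at that moment. Different coefficients can record different moments. We use this to make $\alpha(t)$ encode the diagonal of an arbitrary matrix $A$ with $\|A\|_2\leq1$, while each kernel product reveals only one product with $A$ and one with $A^\top$.

Recovering a diagonal from such products is the problem studied by \citet{bekas}. After the reduction, we use two standard techniques: an adversary who modifies the matrix orthogonally to the queries, as in \citet{nemirovsky}, and Gaussian conditioning, as in \citet{simchowitz}.

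\begin{remark}
Since $n$ products determine $K$, Propositions \ref{thm:pd} and \ref{thm:lower}(a) show that, for fixed $\delta$, small $\varepsilon$ and large $n$, a deterministic algorithm needs $\Theta(\min\{n,1/\varepsilon\})$ kernel products to guarantee error $\varepsilon$. The lower bound concerns a single stopping time, while Equation \ref{eq:pd} approximates the whole path at the same cost.
\end{remark}

\section{Conclusions}
For kernel matrices near the identity, we determined how far the computation of KSGF can be improved by deterministic methods. To guarantee error $\varepsilon$ for all sample sizes, KSGD with a constant step size needs $\varepsilon^{-2+o(1)}$ kernel products, and the best deterministic algorithm needs $\Theta(1/\varepsilon)$. For one value of the constraint, K$\ell_\infty$R needs $O(\log(1/\varepsilon))$.

These are worst-case statements about computing an estimator. They do not concern its prediction risk, and they do not conflict with the timings reported by \citet{allerbo}. Proposition \ref{thm:lower} does not cover methods that work directly with the entries of $K$. We have not determined the optimal exponent for randomized algorithms, which lies between $1$ and $3/2$, nor whether the loss $q^{-\rho}$ in Proposition \ref{thm:ksgd}(b) can be replaced by a constant.

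\begin{appendix}
\section{Proofs}
\label{sec:proofs}
Both lower bounds are easier to describe if coordinates may carry masses and responses may drift linearly in time. The following lemma shows that this can be simulated within $\Kc$.

\begin{lemma}
\label{thm:lift}
Let a finite index set carry positive integer masses $\mu_i$ with sum $M$, and let $\langle x,\tilde x\rangle_\mu=\sum_i\mu_ix_i\tilde x_i$. Let $E$ be a matrix with zero diagonal that is self-adjoint, with norm at most $\delta/2$, for this inner product. Let $v$ have entries in $[-2,2]$, let $w$ be arbitrary, and let $t>0$ and $n\geq17M/\delta^2$. Then there are $K\in\Kc$, $y\in\R^n$ and a linear map $S$ with the following properties.
\begin{itemize}
\item[(a)] Up to time $t$, $x_k=S\alpha_k$ and $x(\tau)=S\alpha(\tau)$ are the unique solutions, started at zero, of
$$x_{k+1}=x_k+\eta\cdot\sgn\left(w+k\eta v-(I+E)x_k\right),\qquad x'\in\Sgn\left(w+\tau v-(I+E)x\right).$$
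\item[(b)] For every $\hat\alpha$, we have $\err(\hat\alpha)\geq\delta\,\|S\hat\alpha-x(t)\|_\mu/(6t\sqrt M)$.
\item[(c)] Neither $y$ nor $S$ depends on $E$, and a product with $K$ can be computed from one product with $E$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p=\lfloor n\delta^2/(17M)\rfloor$, so that $p\geq n\delta^2/(34M)$. We use $p\mu_i$ observations as copies of the index $i$, and call the remaining $H=n-pM\geq16pM/\delta^2$ observations helpers. The map $S$ averages over the copies of each index.

Let $K$ have unit diagonal. Its entry is $E_{ij}/(p\mu_j)$ between a copy of $i$ and a copy of $j\neq i$, it is $-v_i/H$ between a copy of $i$ and a helper, and it is zero elsewhere. Since $\mu_iE_{ij}=\mu_jE_{ji}$, $K$ is symmetric. The block of $K-I$ on the copies acts as $E$ on vectors that are constant over the copies of each index, and as zero on their orthogonal complement. The rest of $K-I$ has norm at most $2\sqrt{pM/H}\leq\delta/2$. Hence $K\in\Kc$.

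Let $y$ equal $w_i$ on the copies of $i$ and $2t$ on the helpers. Up to time $t$, all coefficients lie in $[-t,t]$, so the residual of a helper is at least $2t-t-2pMt/H>0$. Thus the helpers move at unit speed, and contribute $\tau v_i$ to the residual of each copy of $i$. Copies of the same index stay equal, by induction for KSGD and by uniqueness for KSGF. This gives the equations in (a). By monotonicity of the sign, the distance between two solutions of the inclusion is non-increasing in the inner product $\langle\cdot,(I+E)\cdot\rangle_\mu$, which gives uniqueness.

By Jensen's inequality, $\|\hat\alpha-\alpha(t)\|_2^2\geq p\|S\hat\alpha-x(t)\|_\mu^2$, which gives (b). For (c), the only part of $K\beta$ that depends on $E$ consists of copies of the entries of $ES\beta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:ksgd}(a)]~\\
Let $\bar\alpha(\tau)$ be the linear interpolation of the iterates, with slope $s_k=\sgn(y-K\alpha_k)$ on $[k\eta,(k+1)\eta]$. By Equation \ref{eq:mono}, $(s_k-\alpha')^\top K(\alpha_k-\alpha)\leq0$. Hence, almost everywhere on this interval,
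$$\frac{d}{d\tau}\frac12\|\bar\alpha-\alpha\|_K^2\leq(s_k-\alpha')^\top K(\bar\alpha-\alpha_k)\leq3n(\tau-k\eta).$$
Integration gives $\|\alpha_q-\alpha(t)\|_2^2\leq2\|\alpha_q-\alpha(t)\|_K^2\leq6n\eta^2q=6nt^2/q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:ksgd}(b)]~\\
By scaling, we take $\eta=1$ and $t=q$. Fix an integer $L\geq2$ with $1/(L+1)<\rho$. Let $G$ be the largest integer with $5(2G)^{L+1}\leq q$, and let $\gamma=1/\log G$. Throughout, $G$ is assumed to be large in terms of $L$ and $\delta$, while the constants in $O(\cdot)$ are absolute. We write $\{\psi\}$ for the fractional part of $\psi$ and $|\psi|_\T$ for its distance to the nearest integer.

\medskip\noindent\emph{Step 1: The matrix.}
Take a complete $G$-ary tree with its root on level $L$ and its leaves on level $0$. The children of a node $\nu$ are denoted $\nu m$, for $m=G+1,\dots,2G$, and sums over $m$ have this range. Each node has a frequency. The root has frequency $5/q$, and if $\nu$ has frequency $\omega$, then $\nu m$ has frequency $m\omega$. On level $\ell$, we thus have $\omega\leq G^{-\ell-1}$.

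Each node carries $8G$ coordinates, indexed by the phases $\varphi\in\{0,\frac1{8G},\dots,1-\frac1{8G}\}$. A coordinate on level $\ell$ has mass $G^\ell$. Every level then has mass $M_0=8G^{L+1}$, and $M=(L+1)M_0\leq(L+1)q$. For a vector $x$, we write $\hat x_\nu(j)$ for the mean over $\varphi$ of $x_\nu(\varphi)e^{-2\pi\ii j\varphi}$.

Define couplings and amplitudes by
$$\theta_1=G^{-1/3},\qquad\theta_\ell=\gamma\ \ (\ell\geq2),\qquad a_0=2,\qquad a_\ell=\frac{\theta_\ell\sqrt G}{2\pi}\,a_{\ell-1}.$$
Then $a_1=G^{1/6}/\pi$ and $a_L\geq G^{(L-1)/2}$. For $\ell\geq1$, we have $2/\gamma\leq a_\ell\leq G^{\ell/2}$, and $a_{\ell-1}/a_\ell\to0$ as $G\to\infty$.

Define an operator $R$ and its adjoint $R^*$, with respect to $\langle\cdot,\cdot\rangle_\mu$, as follows. For $\nu$ on level $\ell\geq1$,
\begin{equation}
\label{eq:R}
(Rx)_\nu(\varphi)=\frac{2\theta_\ell}{\sqrt G}\sum_m\re\left(\ii\,\hat x_{\nu m}(1)e^{2\pi\ii m\varphi}\right),\qquad
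(R^*x)_{\nu m}(\varphi)=2\theta_\ell\sqrt G\,\re\left(-\ii\,\hat x_\nu(m)e^{2\pi\ii\varphi}\right),
\end{equation}
while $Rx$ vanishes on the leaves and $R^*x$ on the root. The harmonics $0$, $\pm1$ and $\pm m$ are distinct modulo $8G$. Hence $R^*R^*=0$, both operators annihilate vectors that are constant on each node, and, by Parseval's identity, $R$ has norm at most $\gamma$. We set $E=-R-R^*$, which has zero diagonal and norm at most $2\gamma\leq\delta/2$.

Let $D(\psi)=\frac1G\sum_m\cos(2\pi m\psi)$. Summing the geometric series gives $|D(\psi)|\leq\min\{1,1/(2G|\psi|_\T)\}$. By Equation \ref{eq:R}, $(RR^*x)_\nu(\varphi)$ is the mean over $\tilde\varphi$ of $2\theta_\ell^2G\,D(\varphi-\tilde\varphi)x_\nu(\tilde\varphi)$. The mean of $|D|$ over the phases is $O(\log G/G)$, so
\begin{equation}
\label{eq:RR}
\max_\varphi|(RR^*x)_\nu(\varphi)|=O(\gamma)\cdot\max_\varphi|x_\nu(\varphi)|.
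\end{equation}

\medskip\noindent\emph{Step 2: The responses and the recursion.}
On a node with level $\ell$ and frequency $\omega$, let $\lambda=a_\ell\omega\in(0,2/G]$ and $v=\lambda-1$. Choose a vector $z_0$ whose entries are within $\gamma$ of
$$2-2\{\varphi\}\ \text{ on level }0,\qquad a_\ell\left(2-\{\varphi+1/G\}\right)\ \text{ on level }\ell\geq1.$$
Set $e_0=(I+R^*)z_0$ and $w=-(I+E)e_0$, and apply Lemma \ref{thm:lift}. The iterates $x_k$ are integer vectors, so a residual can vanish only if some entry of $w$ lies in a fixed countable set. Since $z_0\mapsto w$ is linear and invertible, we may choose $z_0$ so that this does not happen.

Define
$$e_k=e_0+x_k-kv,\qquad z_k=(I-R^*)e_k,\qquad u_k=Rz_k+RR^*z_k.$$
Since $R^*R^*=0$, we have $e_k=(I+R^*)z_k$. Since $Ev=0$, the residual at step $k$ is $-(I+E)e_k=u_k-z_k$. Let $b_k=1+\sgn(u_k-z_k)$, which has entries in $\{0,2\}$. We say that a coordinate \emph{jumps} at step $k$ if its entry is $2$. Now $e_{k+1}-e_k=b_k-\lambda$ and $R^*\lambda=0$, so for $j\leq k$,
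\begin{equation}
\label{eq:z}
z_k-z_j=\sum_{l=j}^{k-1}b_l-\lambda(k-j)-o_{j,k},\qquad\text{where}\quad o_{j,k}:=R^*\sum_{l=j}^{k-1}b_l=R^*(z_k-z_j).
\end{equation}

From here on, inequalities refer to a single coordinate with level $\ell$, frequency $\omega$ and phase $\varphi$, and we write $\psi_k=\omega k+\varphi$. Let $\xi_\ell=C_0^{\ell+1}\gamma$, where $C_0\geq3$ is an absolute constant to be fixed below. Note that $\xi_L\to0$ as $G\to\infty$. We claim that for all $k\geq0$,
\begin{align}
&-\xi_0\leq z_k\leq2+\xi_0&&\text{if }\ell=0,\tag{H1}\\
&2-\{\psi_k-1/G\}-\xi_\ell\leq z_k/a_\ell\leq2-\{\psi_k+2/G\}+\xi_\ell&&\text{if }\ell\geq1,\tag{H2}\\
&|o_{j,k}|\leq\gamma a_\ell&&\text{if }0\leq j\leq k\text{ and }\omega(k-j)\leq2.\tag{H3}
\end{align}
In particular, (H2) implies $1-\xi_\ell\leq z_k/a_\ell\leq2+\xi_\ell$. The claims hold at $k=0$, because $\{\psi+h\}\leq\{\psi\}+h$ for $h\geq0$. In Steps 3--6, we assume them at all times before $k$ and prove them at time $k$.

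\medskip\noindent\emph{Step 3: The children produce spikes.}
We show that on level $\ell\geq1$, for all $j<k$,
\begin{equation}
\label{eq:drive}
u_j=a_\ell\left(2D(\psi_j)+O(\xi_{\ell-1})\right).
\end{equation}
Let $\nu$ be the node, with frequency $\omega$. We compare $z_j$ on the child $\nu m$ with the sawtooth $a_{\ell-1}(2-\{m\omega j+\varphi\})$ if $\ell\geq2$, and with $2-2\{m\omega j+\varphi\}$ if $\ell=1$. Let $\Delta_m$ be the mean absolute difference over $\varphi$, divided by $a_{\ell-1}$.

If $\ell\geq2$, then by (H2) the difference is $O(\xi_{\ell-1})a_{\ell-1}$, except on a fraction $O(1/G)$ of the phases, where it is $O(a_{\ell-1})$. Thus $\Delta_m=O(\xi_{\ell-1})$.

If $\ell=1$, let $\Omega_m$ be the maximum of $|o_{0,j}|$ on the leaf $\nu m$. By Equation \ref{eq:z}, the difference is within $\gamma+\Omega_m$ of an even integer. By (H1), the difference is $O(1)$, and the even integer is zero unless $|m\omega j+\varphi|_\T\leq\xi_0+\gamma+\Omega_m$. Thus $\Delta_m=O(\xi_0+\Omega_m)$. Moreover, Equations \ref{eq:R} and \ref{eq:z}, Parseval's identity and (H2) give
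$$\frac1G\sum_m\Omega_m\leq\Big(\frac1G\sum_m\Omega_m^2\Big)^{1/2}\leq2\theta_1\max_\varphi|(z_j-z_0)_\nu(\varphi)|=O(\theta_1a_1)=O(G^{-1/6}).$$

In both cases, $\frac1G\sum_m\Delta_m=O(\xi_{\ell-1})$. We have $\int_0^1\psi e^{-2\pi\ii\psi}d\psi=\ii/(2\pi)$, and the integrand has bounded variation, so replacing the integral by a mean over $8G$ equally spaced points costs $O(1/G)$. Therefore
$$\ii\,\widehat{(z_j)}_{\nu m}(1)=\frac{a_{\ell-1}}{2\pi}\left(e^{2\pi\ii m\omega j}+O(\Delta_m+1/G)\right).$$
Inserting this into Equation \ref{eq:R}, and bounding $RR^*z_j$ by Equation \ref{eq:RR} and (H2), we obtain Equation \ref{eq:drive}.

If $|\psi_j|_\T\geq2/G$, then $|D(\psi_j)|\leq1/4$, and so $u_j<(1-\xi_\ell)a_\ell\leq z_j$. Thus,
\begin{equation}
\label{eq:window}
\text{a coordinate on level }\ell\geq1\text{ jumps at step }j<k\text{ only if }|\psi_j|_\T<2/G.
\end{equation}

\medskip\noindent\emph{Step 4: The feedback is slow.}
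On the root, $o_{j,k}=0$. Consider a child $\nu m$ of a node $\nu$ with level $\ell$ and frequency $\omega$, and let $j<k$ satisfy $m\omega(k-j)\leq2$. Then $\omega(k-j)\leq2/G$. By Equation \ref{eq:window}, the coordinates of $\nu$ that jump at one of the steps $j,\dots,k-1$ have phases in an arc of length $6/G$. They form a fraction of at most $7/G$ of the node. For each of them, Equation \ref{eq:z}, (H2) and (H3) give
$$\sum_{l=j}^{k-1}b_l\leq2+z_{k-1}-z_j+\lambda(k-1-j)+o_{j,k-1}\leq2a_\ell.$$
By Equation \ref{eq:R}, on the child,
$$|o_{j,k}|\leq2\theta_\ell\sqrt G\cdot\frac{14a_\ell}G=\frac{14}\pi\theta_\ell^2a_{\ell-1}\leq\gamma a_{\ell-1}.$$
This is (H3) at time $k$. A longer interval can be split into pieces of length $\lfloor2/\omega\rfloor\geq1/\omega$ and one shorter piece. So, for every coordinate and all $j\leq j'\leq k$,
\begin{equation}
\label{eq:long}
|o_{j,j'}|\leq\gamma a_\ell\left(1+\omega(j'-j)\right)\leq\gamma a_\ell+\lambda(j'-j).
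\end{equation}

\medskip\noindent\emph{Step 5: Uniform bounds.}
Let $j'\leq k$. If a coordinate has not jumped before step $j'$, Equations \ref{eq:z} and \ref{eq:long} give $z_{j'}\leq z_0+\gamma a_\ell$. If its last jump was at step $j<j'$, they give $z_{j'}\leq u_j+2+\gamma a_\ell$, since $z_j<u_j$. On the leaves, where $u_j=0$, this yields $z_k\leq2+3\gamma$. On level $\ell\geq1$, by Equation \ref{eq:drive},
\begin{equation}
\label{eq:ceil}
z_{j'}\leq a_\ell\left(2+O(\xi_{\ell-1})\right)\quad\text{for all }j'\leq k.
\end{equation}
For the lower bound on a leaf, let $j<k$ be the last step without a jump. Then $z_j>0$, so
$$z_k\geq2(k-j-1)-2\lambda(k-j)-2\gamma\geq-2\lambda-2\gamma\geq-3\gamma.$$
If there is no such step, then $z_k\geq z_0+2k-2\lambda k-2\gamma\geq-3\gamma$. This proves (H1).

\medskip\noindent\emph{Step 6: The spikes produce a sawtooth.}
Fix a coordinate on level $\ell\geq1$. For the upper bound in (H2), let $s=k-\{\psi_k+2/G\}/\omega$. By Equation \ref{eq:window}, there is no jump at any step in $[s+4/(G\omega),k)$. Let $j=\min\{k,\max\{0,\lceil s+4/(G\omega)\rceil\}\}$. We have
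$$z_j\leq a_\ell\left(2-\omega(j-s)+O(\xi_{\ell-1})\right).$$
Indeed, if $s+4/(G\omega)>0$, then $\omega(j-s)\leq5/G$ and Equation \ref{eq:ceil} applies. Otherwise $j=0$ and $\{\varphi+1/G\}=-\omega s-1/G$, and the bound follows from the choice of $z_0$. Since $j\geq s$, we have $\omega(k-j)\leq1$. Equation \ref{eq:z} and (H3) now give
$$z_k\leq z_j-a_\ell\omega(k-j)+\gamma a_\ell\leq a_\ell\left(2-\{\psi_k+2/G\}+O(\xi_{\ell-1})\right).$$

For the lower bound, let instead $s=k-(\{\psi_k-1/G\}+2/G)/\omega$, so that $\omega s+\varphi+1/G$ is an integer. We claim that some integer $j\in[\max\{s,0\},k]$ satisfies
$$z_j\geq a_\ell\left(2-\omega(j-s)-O(\xi_{\ell-1})\right).$$
If $s<0$, then $\{\varphi+1/G\}\leq-\omega s$, and $j=0$ works. If $s\geq0$, consider the steps $l$ with $|\omega(l-s)-1/G|\leq\gamma/G$. They lie in $[s,k)$, and there are at least $2\gamma G^\ell-1\geq a_\ell+1$ of them. If the coordinate jumped at all of them, then, by Equation \ref{eq:z} and (H3), $z$ would rise by at least $(2-2\gamma)a_\ell$ from the first to the last. This contradicts (H2). So $z_j>u_j$ at one of these steps. There $|\psi_j|_\T\leq\gamma/G$, so $D(\psi_j)\geq1-O(\gamma)$, and Equation \ref{eq:drive} proves the claim. Since $\omega(k-j)\leq1+2/G$, Equation \ref{eq:z} and (H3) give
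$$z_k\geq z_j-a_\ell\omega(k-j)-\gamma a_\ell\geq a_\ell\left(2-\{\psi_k-1/G\}-O(\xi_{\ell-1})\right).$$

The constants in $O(\xi_{\ell-1})$ do not depend on $C_0$, provided that $G$ is large enough to make $\xi_L$ small. Choosing $C_0$ larger than these constants proves (H2) and completes the induction.

\medskip\noindent\emph{Step 7: Comparison with the flow.}
Let $e(\tau)=e_0+x(\tau)-\tau v$. It satisfies $-e'\in\Sgn((I+E)e)+v$. It is therefore the gradient flow, in the inner product $\langle\cdot,(I+E)\cdot\rangle_\mu$, of
$$F(e)=\sum_i\mu_i\left(|f_i|+v_if_i\right),\qquad f=(I+E)e.$$
Each term $|f_i|+v_if_i$ is non-negative and at least $\lambda_if_i$. Also, $Ee$ has mean zero on every node. If $\bar e$ denotes the mean of $e(q)$ over the root, we obtain $F(e(q))\geq(5a_L/q)M_0\bar e$. On the other hand,
$$\langle e_0,(I+E)e_0\rangle_\mu\leq(1+2\gamma)(1+\gamma)^2M_0\sum_{\ell=0}^L(2a_\ell+\gamma)^2\leq5M_0a_L^2.$$
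Equation \ref{eq:rate} thus gives $\bar e\leq a_L/2$.

On the root, $e_k=z_k\geq3a_L/4$ for every $k$, by (H2). For $k\leq q$, since $v<0$,
$$x_k-x(q)=e_k-e(q)+(k-q)v\geq e_k-e(q).$$
Hence $x_k-x(q)$ has mean at least $a_L/4$ over the root, and so has every convex combination of these vectors. By Lemma \ref{thm:lift}(b),
$$\err(\hat\alpha)\geq\frac{\delta\,a_L}{24q\sqrt{L+1}}\geq\frac{\delta\,G^{(L-1)/2}}{24q\sqrt{L+1}}\geq c(\delta,L)\cdot q^{-\frac12-\frac1{L+1}}$$
for some $c(\delta,L)>0$. This exceeds $q^{-1/2-\rho}$ for large $q$. The lemma applies whenever $n\geq17(L+1)q/\delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:pd}]~\\
We compare both sequences with the implicit Euler scheme
$$\bar\alpha_k=\bar\alpha_{k-1}+\eta\bar s_k,\qquad\bar s_k\in\Sgn(\bar r_k),\qquad\bar r_k=y-K\bar\alpha_k,$$
with $\bar\alpha_0=0$ and $\bar s_0=\sgn(y)$. For $k\geq1$, the vector $\bar s_k$ exists as the minimizer of $\frac\eta2\|s\|_K^2-s^\top\bar r_{k-1}$ over $[-1,1]^n$.

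\medskip\noindent\emph{The implicit scheme and the flow.}
This estimate is due to \citet{rulla} and \citet{nochetto}, and we include the argument for completeness. Let $\bar\alpha(\tau)$ and $\bar r(\tau)$ be the linear interpolations, and let $r=y-K\alpha$. On $[(k-1)\eta,k\eta]$, we have $(\bar s_k-\alpha')^\top r\leq0$, so
$$\frac{d}{d\tau}\frac12\|\bar\alpha-\alpha\|_K^2=(\bar s_k-\alpha')^\top(r-\bar r)\leq\|\bar r(\tau)\|_1-\bar s_k^\top\bar r(\tau).$$
The right-hand side is convex in $\tau$ and vanishes at $k\eta$. At $(k-1)\eta$, it equals
$$(\bar s_{k-1}-\bar s_k)^\top(\bar r_k+\eta K\bar s_k)\leq\eta(\bar s_{k-1}-\bar s_k)^\top K\bar s_k\leq\frac\eta2\left(\|\bar s_{k-1}\|_K^2-\|\bar s_k\|_K^2\right).$$
Its integral over the interval is at most $\eta/2$ times this value. Summation gives
\begin{equation}
\label{eq:implicit}
\|\bar\alpha_k-\alpha(k\eta)\|_K\leq\tfrac12\eta\sqrt{2\Lambda n}.
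\end{equation}

\medskip\noindent\emph{The velocities have bounded quadratic variation.}
Let $Q=\Lambda I-K$, which is positive semi-definite, and let $d_k=s_k-s_{k-1}$. If $s=\clip_1(x)$, then $s\in\Sgn(x-s)$. Applied to Equation \ref{eq:pd}, this gives
\begin{equation}
\label{eq:incl}
s_k\in\Sgn(y-K\tilde\alpha_k-\eta Qd_k),\qquad k\geq1.
\end{equation}
By Equation \ref{eq:mono} for two consecutive steps, $d_{k+1}^\top Ks_{k+1}+d_{k+1}^\top Q(d_{k+1}-d_k)\leq0$. Hence
$$\|s_{k+1}\|_K^2+\|d_{k+1}\|_Q^2+\|d_{k+1}\|_K^2\leq\|s_k\|_K^2+\|d_k\|_Q^2.$$
Since $d_1=s_1$, summation gives $\sum_{k\geq1}\|d_k\|_K^2\leq\|s_1\|_K^2+\Lambda\|s_1\|_2^2\leq2\Lambda n$.

\medskip\noindent\emph{The two discrete schemes.}
Let $e_k=\tilde\alpha_k-\bar\alpha_k$ and $f_k=e_k-e_{k-1}=\eta(s_k-\bar s_k)$. Equations \ref{eq:mono} and \ref{eq:incl} give $f_k^\top Ke_k\leq-\eta f_k^\top Qd_k$. Therefore
$$\|e_k\|_K^2-\|e_{k-1}\|_K^2+\|f_k\|_K^2=2f_k^\top Ke_k\leq\|f_k\|_K^2+\eta^2\|Qd_k\|_{K^{-1}}^2.$$
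Diagonalizing $K$ shows that $\|Qd\|_{K^{-1}}\leq(\kappa-1)\|d\|_K$. Thus $\|e_k\|_K\leq(\kappa-1)\eta\sqrt{2\Lambda n}$. We add Equation \ref{eq:implicit} and use $\|x\|_2\leq\sqrt{\kappa/\Lambda}\,\|x\|_K$ to obtain the first claim. For $K\in\Kc$ and $\Lambda=3/2$, we may take $\kappa=3$, and $\frac52\sqrt6<7$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:lower}]~\\
\emph{The construction.}
Let $J=128q$ and $\theta=\delta/13$. By scaling, we take $t=8J$. We use $J$ groups of eight coordinates, all with mass one. Group $j$ has the center $c_j=8j-4$ and consists of four \emph{drivers} and four \emph{recorders}, with the following nominal times and weights.
\begin{center}
\begin{tabular}{|l|cccc|cccc|}
\hline
&\multicolumn{4}{c|}{Drivers}&\multicolumn{4}{c|}{Recorders}\\
\hline
Nominal time minus $c_j$&$-4$&$-2$&$2$&$4$&$-1$&$-1$&$1$&$1$\\
Weight&$-1$&$2$&$-2$&$1$&$1$&$-1$&$1$&$-1$\\
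\hline
\end{tabular}
\end{center}
Let $g_j\in\R^{8J}$ contain the weights of the drivers in group $j$ and be zero elsewhere. Define $h_j$ in the same way for the recorders. For $A\in\R^{J\times J}$ with $\|A\|_2\leq1$, let
$$E=\theta\sum_{i,j}A_{ij}\left(h_ig_j^\top+g_jh_i^\top\right).$$
This matrix is symmetric with zero diagonal, and $\|E\|_2=2\sqrt{10}\,\theta\|A\|_2\leq\delta/2$. Let every entry of $v$ be $-2$, and let every entry of $w$ be three times the nominal time. We apply Lemma \ref{thm:lift}, which requires $n\geq136J/\delta^2$. The vector $y$ does not depend on $A$. A product $Ex$ is determined by the product of $A$ with $(g_j^\top x)_j$ and the product of $A^\top$ with $(h_i^\top x)_i$.

\medskip\noindent\emph{The flow.}
We assign a turning time $\tau_a$ to each coordinate $a$. For a driver, it is the nominal time. For the recorder in group $j$ with nominal time $c_j+\sigma$ and weight $\beta$, it is
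$$\tau_a=c_j+\frac{3\sigma}{3-2\theta\beta A_{jj}}\in(c_j-2,c_j+2).$$
We claim that the flow is $x_a(\tau)=\tau-2(\tau-\tau_a)_+$. For this curve, the following holds.
\begin{itemize}
\item The function $g_j^\top x(\tau)$ vanishes outside $(c_j-4,c_j+4)$ and has the successive slopes $2,-2,2$ inside. On $[c_j-2,c_j+2]$, it equals $-2(\tau-c_j)$.
\item The function $h_j^\top x(\tau)$ is $4$-Lipschitz and vanishes outside $(c_j-2,c_j+2)$. Indeed, the weights sum to zero, and the two recorders with a given weight have turning times with sum $2c_j$.
\end{itemize}
For a coordinate with weight $\beta$ in group $j$, $(Ex)_a$ equals $\theta\beta\sum_iA_{ij}h_i^\top x$ for a driver and $\theta\beta\sum_iA_{ji}g_i^\top x$ for a recorder. The intervals of different groups are disjoint and $|A_{ij}|\leq1$, so $(Ex)_a$ is Lipschitz with constant $8\theta\leq1$. The residual $w_a-2\tau-x_a-(Ex)_a$ is therefore non-increasing.

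The residual also vanishes at $\tau_a$. For a driver, this holds because all $h_i^\top x$ vanish at that time. For a recorder, the residual at $\tau_a$ is
$$3(c_j+\sigma)-3\tau_a+2\theta\beta A_{jj}(\tau_a-c_j)=0.$$
Hence the residual is non-negative while $x_a'=1$ and non-positive while $x_a'=-1$, which proves the claim.

The recorder with $\sigma=\beta=1$ in group $j$ thus ends at $2c_j-t+6/(3-2\theta A_{jj})$. As a function of $A_{jj}\in[-1,1]$, this has derivative at least $\theta$. We project the corresponding entry of $S\hat\alpha$ onto the range of this function and invert it, which gives an estimate $\hat d_j$ of $A_{jj}$. By Lemma \ref{thm:lift}(b),
\begin{equation}
\label{eq:diag}
\err(\hat\alpha)\geq\frac{\delta\theta\,\|\hat d-\diag A\|_2}{6(8J)^{3/2}}\geq\frac{\delta^2\,\|\hat d-\diag A\|_2}{1800\,J^{3/2}}.
\end{equation}
Here $\hat d$ is computed from $q$ products with $A$ and $q$ products with $A^\top$.

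\medskip\noindent\emph{Part (a).}
Run the algorithm with $A=0$, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of the $2q$ vectors that are multiplied by $A$ or $A^\top$. With $A=\Pi$, the algorithm receives the same answers, so it gives the same $\hat d$. Since $\Tr\Pi\geq J-2q\geq J/2$, we have $\|\diag\Pi\|_2\geq\sqrt J/2$. Hence $\|\hat d-\diag A\|_2\geq\sqrt J/4$ for one of the two matrices, and Equation \ref{eq:diag} gives $\err(\hat\alpha)\geq\delta^2/(7200J)$.

\medskip\noindent\emph{Part (b).}
Let $A=\Gamma/(3\sqrt J)$, where $\Gamma$ has independent standard normal entries. We answer the queries by the same formulas even if $\|A\|_2>1$. The probability of that event is at most $e^{-J/2}\leq1/4$, by the bound $\mathbb P(\|\Gamma\|_2>2\sqrt J+u)\leq e^{-u^2/2}$ for $u\geq0$ \citep{davidson}.

Fix the random choices of the algorithm. Let $P_1$ and $P_2$ project onto the orthogonal complements of the vectors that are multiplied by $A^\top$ and $A$, respectively. Each query reveals linear functionals of $\Gamma$ that are determined by the earlier answers, and orthogonal components of a standard Gaussian are independent. By induction over the queries, the conditional law of $\Gamma$ given the answers is that of a known matrix plus $P_1\tilde\Gamma P_2$, where $\tilde\Gamma$ is an independent copy of $\Gamma$.

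Conditionally on the answers, $\zeta=\diag(P_1\tilde\Gamma P_2)$ is a centered Gaussian vector. It is the image of $\tilde\Gamma$ under a linear contraction, so its covariance has norm at most one. The trace of the covariance is
$$\sum_j(P_1)_{jj}(P_2)_{jj}\geq\Tr P_1+\Tr P_2-J\geq J/2.$$
Thus $\|\zeta\|_2^2$ has mean at least $J/2$ and variance at most $2J$. By Chebyshev's inequality, $\mathbb P(\|\zeta\|_2^2<J/4)\leq32/J\leq1/4$. A centered Gaussian gives no more probability to a translate of a centered ball than to the ball itself \citep{anderson}. Hence $\|\hat d-\diag A\|_2<1/6$ has probability at most $1/4$.

With probability at least $1/2$ over $A$ and the choices of the algorithm, we therefore have both $\|A\|_2\leq1$ and $\|\hat d-\diag A\|_2\geq1/6$. So there is a fixed $A$ with $\|A\|_2\leq1$ for which the second event has probability at least $1/2$. On this event, Equation \ref{eq:diag} gives $\err(\hat\alpha)\geq\delta^2/(10800\,J^{3/2})$.
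\end{proof}
\end{appendix}

\end{document}
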